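# Augmented Lagrangian Physics-Informed Neural Networks Train in the Trace Norm and Outpace Every Stable Loss-Balancing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmented Lagrangian physics-informed neural networks (AL-PINNs) are observed to be much more accurate than adaptive loss balancing, although the exact multiplier of the underlying problem is zero. We prove that the multiplier changes the order of convergence of training. We consider wide networks whose tangent kernel has Sobolev smoothness $s$, and linear equations of any type and order $m$. Plain gradient descent–ascent with $L^2$ boundary terms makes the Dirichlet error square-summable in the trace norm $H^{m-1/2}$, locally on every regular part of the boundary. For second-order elliptic problems on smooth domains, the worst-case $H^r$ error of the $n$-th iterate is of exact order $n^{-(s-r)/(2s-4)}$ for $1/2<r\le2$, as with exactly imposed boundary values. Every stable loss-balancing algorithm has worst-case error at least of order $n^{-(s-r)/(2s-1)}$. For cubic ReLU networks in the plane, $H^2$ accuracy $\varepsilon$ therefore takes order $\varepsilon^{-2}$ steps with the multiplier and at least order $\varepsilon^{-4}$ with loss balancing. The trace estimate extends locally to fully nonlinear elliptic equations and to the Klein–Gordon equation.

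## 1. Introduction

Physics-informed neural networks (PINNs) [1] minimize the mean-square residuals of a partial differential equation and of its boundary conditions. The boundary residual is often learned slowly, and many algorithms reweight the loss to compensate. Son, Cho and Hwang [2] instead treated the boundary conditions as constraints and trained a Lagrange multiplier by gradient ascent. On the Helmholtz equation, their AL-PINNs were more than ten times as accurate as three loss-balancing algorithms, all of which left large errors near the boundary.

The classical argument for multipliers does not explain this gain. A multiplier removes the bias of a finite penalty, but the PINN loss has no such bias. All its terms vanish at the solution, so the exact multiplier is zero. The convergence analysis in [2] concerns quasi-minimizers and gives no rate, so it does not separate AL-PINNs from the penalty method. The same work also asks how large the penalty must be for the multipliers to stay bounded.

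In this paper, we study the descent–ascent iteration itself, in the neural tangent kernel (NTK) regime. We show that the multiplier makes an $L^2$ boundary loss dissipate the fractional Sobolev norm given by the trace theorem. The algorithm never evaluates this norm, and the result does not depend on the type of the equation. The penalty only has to exceed half the learning rate of the multiplier.

Section 2 describes the setting, and Section 3 proves the trace estimate. Section 4 derives sharp last-iterate rates for elliptic problems and a lower bound for all stable loss-balancing algorithms. Together these give a polynomial separation between the two approaches. The remaining proofs are in the appendices.

### 1.1. Related works

**Multiplier methods for PINNs.** Further empirical support for multipliers appears in [3, 4]. The closest analysis is that of Makridakis, Pim and Pryer [5]. They study an Uzawa iteration with exact minimization over $H^2$ at each step. For the PINN loss, they prove convergence in $H^r$ for $r<1/2$, without a rate. It is known that $L^2$ boundary penalties control the error only up to $H^{1/2}$ [6], and one remedy is to put a fractional norm in the loss [7]. We keep the loss unchanged and obtain $H^2$ estimates from the dynamics.

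**Training dynamics and loss balancing.** We use the kernel limit of [8, 9]. Soft attention [10], learning rate annealing [11] and NTK weighting [12] are the baselines in [2]. The slow convergence of the boundary residual was identified in [12], and the role of conditioning is studied in [13]. Kernel rates for elliptic equations are proved in [14]. Global convergence for semilinear equations, with the boundary values built into the network, is proved in [15]. To our knowledge, no earlier result separates multiplier training from loss balancing.

**Primal–dual dynamics.** Platt and Barr [16] interpreted descent–ascent as a damped oscillator. Convex optimization gives $O(1/n)$ bounds on the constraint residual of *averaged* iterates [17]. Our estimates concern the iterates themselves and need more than Hilbert space structure (Remark 3.3). Adding a cross term to an energy to reveal hidden damping is the idea of hypocoercivity [18]. The new ingredient is a cross term, built from the tangent kernel, that works for equations of every type.

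## 2. Preliminaries and Methods

### 2.1. Preliminaries

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Time, if present, is one of the coordinates. Consider

$$
Nu=f\ \text{ in }\Omega,\qquad T_ju:=(B_ju)|_{\Gamma_j}=g_j,\quad 1\le j\le J. \tag{1}
$$

Here $N$ and $B_j$ are scalar linear differential operators of orders $m\ge1$ and $m_j\le m-1$. Their coefficients are real and smooth near $\overline\Omega$, and their top-order parts are $a(x,\xi)$ and $b_j(x,\xi)$. Each $\Gamma_j$ is relatively open in $\partial\Omega$. We write $T=(T_j)$ and $g=(g_j)$.

Unmarked norms and inner products are those of $L^2$. We use $\|\cdot\|_{H^t}$ for Sobolev norms on $\Omega$, and $\|\cdot\|_t$, $\langle\cdot,\cdot\rangle_t$ for those on the boundary.

**Definition 2.1.** A smooth open part $U$ of $\partial\Omega$, with unit normal $\nu$, is *regular* if the following conditions hold.

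1. Each $\Gamma_j$ contains $U$ or is disjoint from it. In the first case, $j$ is called *active*.
2. The active $B_j$ have distinct orders, and $b_j(x,\nu)\ne0$ on $U$.
3. For $x\in U$ and every tangent vector $\xi'\neq0$, the polynomial $t\mapsto a(x,\xi'+t\nu)$ is not identically zero.

Condition 2 covers Dirichlet, Neumann, Robin and Cauchy data. Condition 3 holds on every noncharacteristic surface, and also on the initial surface of a parabolic equation. In particular, every open side of the rectangles in [2] is regular for the Helmholtz equation and for the linearized Burgers and Klein–Gordon equations.

When a vector is multiplied by a cutoff $\chi\in C_c^\infty(U)$, we retain only its active components. For such vectors, set

$$
|h|_\rho^2=\sum_{j\ \mathrm{active}}\|h_j\|_{\rho-m_j-1/2}^2 .
$$

This is the natural norm for the boundary data of a function in $H^\rho(\Omega)$. We call $|\cdot|_m$ the *trace norm*.

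### 2.2. Augmented Lagrangian and loss-balancing methods for wide PINNs

AL-PINNs use the objective

$$
\mathcal L_\lambda(u)=\|Nu-f\|^2+\beta\|Tu-g\|^2+\langle\lambda,Tu-g\rangle
$$

and the simultaneous updates

$$
\theta_{n+1}=\theta_n-\tau\nabla_\theta\mathcal L_{\lambda_n}(u_{\theta_n}),\qquad \lambda_{n+1}=\lambda_n+\eta(Tu_{\theta_n}-g).
$$

All integrals are evaluated exactly. Write $\phi(x;\vartheta)=c\,\sigma(w\cdot x+b)$ for a neuron with parameters $\vartheta=(c,w,b)$, and let

$$
u_\theta=(2M)^{-1/2}\sum_{\ell=1}^M\big(\phi(\cdot\,;\vartheta_\ell)-\phi(\cdot\,;\vartheta_\ell')\big).
$$

Initially the $\vartheta_\ell$ are independent and identically distributed, and $\vartheta'_\ell=\vartheta_\ell$. Thus $u_{\theta_0}=0$. All parameters are trained. The tangent kernel is

$$
K(x,y)=\mathbb E\,[\nabla_\vartheta\phi(x;\vartheta)\cdot\nabla_\vartheta\phi(y;\vartheta)].
$$

Let $\mathcal H$ be its reproducing kernel Hilbert space on $\Omega$.

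**Assumption 2.2.** Near $\overline\Omega$, $K$ is the kernel of a classical pseudodifferential operator of order $-2s$ with positive principal symbol. Moreover, $\mathcal H=H^s(\Omega)$ with equivalent norms, and

$$
s\ge 2m-\tfrac12,\qquad s>m+\tfrac d2. \tag{2}
$$

This assumption is in force throughout. Let $N^*$ and $T^*$ be the adjoints of $N,T:\mathcal H\to L^2$. Then $T^*=KT^t$, where $T^t\lambda$ is the distribution $v\mapsto\langle\lambda,Tv\rangle$. At infinite width, the updates become

$$
\begin{aligned}
u_{n+1}&=u_n-\tau\big(2N^*(Nu_n-f)+2\beta T^*(Tu_n-g)+T^*\lambda_n\big),\\
\lambda_{n+1}&=\lambda_n+\eta(Tu_n-g).
\end{aligned}\tag{3}
$$

We compare (3) with the following class of methods.

**Definition 2.3.** Fix $\delta\in(0,2)$. A *stable loss-balancing algorithm* takes steps $u_{n+1}=u_n-\nabla_{\mathcal H}L_n(u_n)$, where

$$
L_n(u)=\frac12\int_\Omega(Nu-f)^2d\mu_n+\frac12\sum_j\int_{\Gamma_j}(T_ju-g_j)^2d\nu_{n,j},\qquad \|\nabla^2_{\mathcal H}L_n\|\le2-\delta .
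$$

The finite nonnegative measures $\mu_n,\nu_{n,j}$ absorb the learning rate. They may be chosen by any rule, even one that knows the solution.

A Hessian of norm greater than $2$ would make the step amplify some error. The class contains the weighting rules of [10, 11, 12] and all adaptive sampling rules, whenever they are run with stable gradient steps.

**Proposition 2.4.** *Let $c$ be standard normal and independent of $(w,b)$. Put $\langle w\rangle=(1+|w|^2)^{1/2}$, and suppose $\overline\Omega\subset\{|x|<R\}$. Subject to (2), Assumption 2.2 holds in each of the following cases.*

1. *$\sigma(t)=\max(t,0)^k$ with integer $k$, $(w,b)$ is standard normal, and $s=k+(d-1)/2$.*
2. *$\sigma=\tanh$, the density of $w$ is proportional to $\langle w\rangle^{1-2s}$, and $b$ is uniform on $[-2R\langle w\rangle,2R\langle w\rangle]$.*
3. *$\sigma=\sin$, the density of $w$ is proportional to $\langle w\rangle^{-2s}$, and $b$ is uniform on $[-\pi,\pi]$.*

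*For each fixed $n$, almost surely $u_{\theta_n}\to u_n$ in $H^m(\Omega)$ as $M\to\infty$, uniformly over bounded sets of data in $L^2$. The same holds for loss balancing, uniformly over weights whose densities obey a fixed bound.*

### 2.3. General statements on convergence

We use trace theorems, interpolation and elliptic regularity as in [19]. We also use the standard pseudodifferential calculus, including Hilbert-space-valued symbols, parametrices and Gårding's inequality [20, §18.1].

It is convenient to allow a perturbation $z_n\in\mathcal H$ and study

$$
\begin{gathered}
e_{n+1}=e_n-\tau(\varphi_n+T^*\lambda_{n+1}),\qquad \lambda_{n+1}=\lambda_n+\eta Te_n,\\
\varphi_n=2N^*Ne_n+(2\beta-\eta)T^*Te_n+z_n .
\end{gathered}\tag{4}
$$

If $u^*\in\mathcal H$ solves (1), then the error $e_n=u_n-u^*$ of (3) satisfies (4) with $z_n=0$. Define

$$
\|\varphi\|_*=\sup\{\langle\varphi,v\rangle_{\mathcal H}:v\in\mathcal H,\ \|v\|_{H^m}\le1\}.
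$$

If this is finite, then $\varphi=K\psi$ for some $\psi\in H^{-m}(\mathbb R^d)$ supported in $\overline\Omega$, of comparable norm. Hence

$$
\|\varphi\|_{\mathcal H}\lesssim\|\varphi\|_{H^{2s-m}}\lesssim\|\varphi\|_* . \tag{5}
$$

Implicit constants may depend on the operators, domain, kernel, cutoffs, Sobolev indices and $\beta,\eta,\tau,\delta$. They never depend on $n$ or on the data. Set

$$
R_n=\|e_0\|_{\mathcal H}^2+\|\lambda_0\|^2+\sum_{i<n}\big(\|z_i\|_*^2+|\langle z_i,e_i\rangle_{\mathcal H}|\big).
$$

**Lemma 2.5.** *Let $2\beta>\eta>0$. There is $\tau_0>0$ such that, for $0<\tau\le\tau_0$, every solution of (4) satisfies*

$$
\max_{i\le n}\big(\|e_i\|_{\mathcal H}^2+\|\lambda_i\|^2\big)+\sum_{i<n}\big(\|Ne_i\|^2+\|Te_i\|^2+\|\varphi_i\|_*^2+\|T^*\lambda_{i+1}\|_{\mathcal H}^2\big)\lesssim R_n .
$$

This is an energy estimate of the usual primal–dual kind. Related conditions on $\beta$ occur in [2, 5]; the one in [2] contains an extra term that depends on the iterates. From now on, we assume $2\beta>\eta>0$ and $\tau\le\tau_0$, with $\tau_0$ reduced so that $2\tau_0\|N\|_{\mathcal H\to L^2}^2\le1$.

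To obtain bounds on the last iterate, we will use the following result.

**Theorem 2.6** (Seifert [21]). *Let $S$ be a power-bounded operator on a complex Hilbert space whose spectrum meets the unit circle at most at $1$. Let $\alpha\ge1$. If $\|(\omega-S)^{-1}\|\lesssim|\omega-1|^{-\alpha}$ for $|\omega|=1$, $\omega\ne1$, then $\|S^n(I-S)\|=O(n^{-1/\alpha})$.*

## 3. Convergence Analysis

Lemma 2.5 controls the boundary error in $L^2$. Our main theorem replaces this by the trace norm.

**Theorem 3.1.** *Let $U$ be regular and $\chi\in C_c^\infty(U)$. Every solution of (4) satisfies*

$$
\sum_{i<n}\big(|\chi Te_i|_m^2+\|\chi\lambda_{i+1}\|_{m-s}^2\big)\lesssim R_n .
$$

*In particular, if $u^*\in H^s(\Omega)$ solves (1), then the AL-PINN iterates (3) with $\lambda_0=0$ satisfy*

$$
\sum_{n=0}^\infty\Big(\|Nu_n-f\|^2+\sum_{j\ \mathrm{active}}\|\chi(T_ju_n-g_j)\|^2_{m-m_j-1/2}\Big)\lesssim\|u_0-u^*\|_{H^s}^2 . \tag{6}
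$$

Heuristically, a penalty damps a Dirichlet error of spatial frequency $k$ at rate $k^{1-2s}$. The interior loss acts at the faster rate $k^{2m-2s}$, but it cannot see solutions of $Nv=0$. The multiplier makes the boundary error oscillate during training, with frequency $k^{1/2-s}$. By (2), this is at least as fast as the interior relaxation. The oscillating part has the form $T^*\lambda$, and such a function is far from solving $Nv=0$. The interior loss therefore damps it.

The next lemma makes the last step precise. It recovers $\lambda$ from $v=T^*\lambda$ in two ways: the map $X$ uses the boundary values of $v$, and the map $Z$ uses only its interior residual.

**Lemma 3.2.** *Let $U$ be a regular coordinate patch, let $\chi\in C_c^\infty(U)$, and put $p_j=m+m_j+\frac12-2s$. There are linear maps $X=(X_j)$ and $Z=(Z_j)$ from $H^m(\Omega)$ to distributions supported in $\operatorname{supp}\chi$, and a cutoff $\tilde\chi\in C_c^\infty(U)$, with the following properties. For $\Xi\in\{X,Z\}$ and $t\ge0$,*

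$$
\|\Xi_jv\|_{p_j+t}\lesssim\|v\|_{H^{m+t}},\qquad \|Z_jv\|_{p_j}\lesssim\|Nv\|, \tag{7}
$$

$$
\|\Xi T^*\lambda-\chi\lambda\|\lesssim\|T^*\lambda\|_{\mathcal H}. \tag{8}
$$

*For each $\rho\le m$ there are $c,C>0$ such that, for $v\in\mathcal H$,*

$$
\operatorname{Re}\langle Xv,\chi Tv\rangle_{\rho-s}\ge c|\chi Tv|_\rho^2-C|\tilde\chi Tv|_{\rho-1/2}^2 . \tag{9}
$$

*Proof of Theorem 3.1.* By a partition of unity, we may assume that $U$ is a coordinate patch. For $\rho\le m$, put

$$
Y_\rho(\chi)=\sum_{i<n}|\chi Te_i|_\rho^2,\qquad D_\rho=\sum_{i<n}\|\chi\lambda_{i+1}\|^2_{\rho-s}.
$$

For $\Xi\in\{X,Z\}$, consider the cross term

$$
\Phi_i=\operatorname{Re}\langle\Xi e_i,\chi\lambda_i\rangle_{\rho-s}.
$$

Since $s\ge2m-\frac12$, we have $2(\rho-s)\le p_j+s-m$ and $\rho-s\le p_j+2s-2m$. Thus (5) and (7) give

$$
|\Phi_i|\lesssim\|e_i\|_{\mathcal H}\|\lambda_i\|,\qquad \|\Xi\varphi_i\|_{\rho-s}\lesssim\|\varphi_i\|_* .
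$$

By (4) and (8),

$$
\begin{aligned}
\Phi_{i+1}-\Phi_i
&=\operatorname{Re}\langle\Xi(e_{i+1}-e_i),\chi\lambda_{i+1}\rangle_{\rho-s}+\eta\operatorname{Re}\langle\Xi e_i,\chi Te_i\rangle_{\rho-s}\\
&=-\tau\|\chi\lambda_{i+1}\|_{\rho-s}^2+\eta\operatorname{Re}\langle\Xi e_i,\chi Te_i\rangle_{\rho-s}\\
&\quad+O\big((\|\varphi_i\|_*+\|T^*\lambda_{i+1}\|_{\mathcal H})\,\|\chi\lambda_{i+1}\|_{\rho-s}\big).
\end{aligned}
$$

Summing over $i$ and using Lemma 2.5, we obtain

$$
\Big|\tau D_\rho-\eta\sum_{i<n}\operatorname{Re}\langle\Xi e_i,\chi Te_i\rangle_{\rho-s}\Big|\lesssim R_n+\sqrt{R_nD_\rho}. \tag{10}
$$

First take $\Xi=Z$. Since $2(\rho-s)-p_j\le\rho-m_j-\frac12$, estimate (7) bounds the $i$-th summand by $C\|Ne_i\|\,|\chi Te_i|_\rho$. Hence

$$
D_\rho\lesssim R_n+\sqrt{R_nY_\rho(\chi)}.
$$

Next take $\Xi=X$. Then (9) and (10) give

$$
Y_\rho(\chi)\lesssim R_n+D_\rho+Y_{\rho-1/2}(\tilde\chi).
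$$

All these quantities are finite, so Young's inequality yields

$$
Y_\rho(\chi)+D_\rho\lesssim R_n+Y_{\rho-1/2}(\tilde\chi).
$$

For every cutoff, $Y_{1/2}\lesssim\sum_{i<n}\|Te_i\|^2\lesssim R_n$. Induction over $\rho=1,\frac32,\dots,m$ proves the first claim. Together with Lemma 2.5, it gives (6). ∎

**Remark 3.3.** The pseudodifferential structure of $K$ is essential. For a uniquely solvable second-order elliptic Dirichlet problem on a smooth domain, give $H^s(\Omega)$ the equivalent norm $(\|Nv\|_{H^{s-2}}^2+\|Tv\|_{s-1/2}^2)^{1/2}$. Then $TN^*=0$. A boundary mode with $TT^*$-eigenvalue $\varkappa\asymp k^{1-2s}$ evolves by a $2\times2$ matrix of determinant $1-(2\beta-\eta)\tau\varkappa$. It needs at least order $k^{2s-1}$ steps to decay, just as with a penalty.

The trace estimate is strong enough to absorb nonlinear terms of top order. Let

$$
\mathcal N(u)=N_0u+F(x,u,\dots,D^pu),\qquad p\le m,
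$$

where $N_0$ is linear of order at most $m$, and its coefficients and $F$ are smooth. For the equation $\mathcal N(u)=f$, replace $N^*(Nu_n-f)$ in (3) by $\mathcal N'(u_n)^*(\mathcal N(u_n)-f)$.

**Theorem 3.4.** *Let $u^*$ be a solution that is smooth near $\overline\Omega$, and put $N=\mathcal N'(u^*)$. Let $U$ be regular for $N$ and let $\chi\in C_c^\infty(U)$. Suppose that*

$$
\|v\|_{H^p}\lesssim\mathcal D(v):=\|Nv\|+\|Tv\|+|\chi Tv|_m\qquad(v\in\mathcal H). \tag{11}
$$

*If $\lambda_0=0$ and $\|u_0-u^*\|_{H^s}$ is sufficiently small, then the multipliers stay bounded and*

$$
\sum_{n=0}^\infty\mathcal D(u_n-u^*)^2\le C\|u_0-u^*\|_{H^s}^2 ,
$$

*with $C$ independent of $u_0$.*

**Remark 3.5.** Consider a fully nonlinear second-order Dirichlet problem on a smooth domain, with elliptic and invertible linearization. Then (11) holds with $p=2$ and $\chi=1$, so $\sum_n\|u_n-u^*\|^2_{H^2}<\infty$. Here (11) would be false without its last term. For the Klein–Gordon problem of [2], condition (11) holds with $p=0$ and any $\chi$. This follows from the $L^2$ estimate for the wave equation with $L^2$ source, initial and Dirichlet data [22], together with Grönwall's inequality.

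## 4. Comparison of Training Algorithms

In the *elliptic setting*, $\partial\Omega$ is smooth, $N$ is elliptic of order two, and $T$ is the Dirichlet trace on all of $\partial\Omega$. We also require that $Nv=0$, $Tv=0$ implies $v=0$. The Helmholtz equation away from resonance is an example. Throughout this section, $u_0=0$, $\lambda_0=0$ and $n\ge1$.

### 4.1. AL-PINNs and exact constraints

Let $\Pi$ be the orthogonal projection of $\mathcal H$ onto $\ker T$. For $g=0$, gradient descent with the constraint imposed exactly is

$$
u_{n+1}=u_n-2\tau\Pi N^*(Nu_n-f). \tag{12}
$$

**Theorem 4.1.** *In the elliptic setting, for every $\frac12<r\le2$, the AL-PINN iterates satisfy*

$$
\sup_{\|u^*\|_{H^s}\le1}\|u_n-u^*\|_{H^r}\asymp n^{-\frac{s-r}{2s-4}} .
$$

*The same two-sided estimate holds for (12), with the supremum restricted to $Tu^*=0$.*

In particular, the worst-case $H^2$ error is of order $n^{-1/2}$ for every admissible kernel and every $\beta>\eta/2$.

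### 4.2. AL-PINNs and adaptive loss balancing

**Theorem 4.2.** *For each $n$ and each problem below, there is a solution $u^*$ with $\|u^*\|_{H^s}\le1$ for which every stable loss-balancing algorithm satisfies the stated bound.*

*(a) In the elliptic setting, for $0\le r\le2$,*

$$
\min_{i\le n}\|u_i-u^*\|_{H^r}\gtrsim n^{-\frac{s-r}{2s-1}} .
$$

*(b) Let $N=\partial_t-\partial_x^2$ or $N=\partial_t^2-\partial_x^2$ on $(0,1)^2$, with the usual initial data and lateral Dirichlet data. Fix a nonzero cutoff $\chi\ge0$ on the side $x=0$. Then*

$$
\sum_{i\le n}\|\chi(u_i-u^*)|_{x=0}\|_{3/2}^2\gtrsim n^{\frac2{2s-1}} .
$$

Thus no stable loss-balancing algorithm satisfies (6) for these elliptic, parabolic or hyperbolic problems. In the elliptic setting, AL-PINNs have a strictly better exponent in every $H^r$ with $0\le r\le2$. For $r\le\frac12$, this follows from Theorem 4.1 with an index close to $\frac12$.

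**Table 1.** Worst-case error after $n$ steps in the elliptic setting, for cubic ReLU networks in the plane ($s=7/2$). Here $\epsilon>0$ is arbitrary.

| Method | $H^2$ | $H^1$ | $L^2$ |
|---|---|---|---|
| Any stable loss balancing | $\gtrsim n^{-1/4}$ | $\gtrsim n^{-5/12}$ | $\gtrsim n^{-7/12}$ |
| Exact constraint | $\asymp n^{-1/2}$ | $\asymp n^{-5/6}$ | $\lesssim n^{-1+\epsilon}$ |
| **AL-PINNs** | $\asymp n^{-1/2}$ | $\asymp n^{-5/6}$ | $\lesssim n^{-1+\epsilon}$ |

**Remark 4.3.** By Proposition 2.4, for each $n$ the bounds for AL-PINNs hold almost surely at all sufficiently large widths, with constants independent of $n$. The same is true for loss balancing with uniformly bounded weights. The separation therefore holds for finite networks.

## 5. Conclusions

The multiplier of AL-PINNs makes the boundary error oscillate in a direction that the interior loss can damp. In the kernel regime, this gives a trace-norm estimate for linear equations of every type. For elliptic problems, it gives the same rate as exact constraints, which no stable reweighting of the loss attains.

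The results assume exact integrals, plain gradient steps and a kernel of finite smoothness, and we do not quantify the required width. They therefore do not literally cover the experiments in [2], which use Adam and deep, conventionally initialized tanh networks. The lower bound does not cover momentum or preconditioning. The trace estimate excludes corners. The nonlinear theorem is local, and we have not verified its hypothesis (11) for the Burgers equation.

## Appendix A. Networks and Kernels

*Proof of Proposition 2.4.* We have $K=K_0+(1+x\cdot y)K_1$, where

$$
K_i(x,y)=\mathbb E[\sigma^{(i)}(w\cdot x+b)\,\sigma^{(i)}(w\cdot y+b)].
$$

**Powers of ReLU.** Let $\omega<\pi$ be the angle between $\tilde x=(x,1)$ and $\tilde y=(y,1)$. As in [23], polar coordinates show that $K_{k-j}$, for $j\in\{k-1,k\}$, is a positive multiple of

$$
|\tilde x|^j|\tilde y|^j\int_\omega^\pi\sin^jt\,\sin^j(t-\omega)\,dt .
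$$

The integral over $[0,\pi]$ is an even entire function of $\omega$. The integral over $[0,\omega]$ is $\omega^{2j+1}$ times an even entire function that is nonzero at $0$. Also, $\omega^2$ is smooth, and its leading term at the diagonal is a positive definite quadratic form in $x-y$. Thus

$$
K=\text{smooth}+\omega^{2k-1}h(x,y),
$$

with $h$ smooth and $h(x,x)\ne0$.

Taylor's formula expands the singular part in homogeneous functions of $x-y$. Such a kernel defines a classical pseudodifferential operator [24, §7.1], here of order $-(2k-1+d)=-2s$. It is elliptic because, away from the origin, the Fourier transform of $|x|^{2k-1}$ is a nonzero multiple of $|\xi|^{-2s}$. Its principal symbol is positive because $K$ is positive semidefinite.

**Hyperbolic tangent.** The joint density of $(w,b)$ is proportional to $\langle w\rangle^{-2s}$ on its support. In $K_0-1$ and $K_1$, extend the $b$-integral to $\mathbb R$. For $|x|,|y|<R$, the added tails and their derivatives decay exponentially in $|w|$, so they contribute a smooth kernel. Up to smooth terms and a positive constant, $K_i(x,y)=\Psi_i(x-y)$, where

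$$
\Psi_i(x)=\int\langle w\rangle^{-2s}q_i(w\cdot x)\,dw,
$$

$$
q_0(v)=\int(\tanh t\,\tanh(t+v)-1)\,dt,\qquad q_1=-q_0''=\operatorname{sech}^2*\operatorname{sech}^2 .
$$

The function $\hat q_1$ is nonnegative, nonzero and Schwartz. Insert the Fourier inversion formula for $q_1$ into $\Psi_1$ and into $-\Delta\Psi_0$. For $\xi\ne0$, this gives

$$
\hat\Psi_i(\xi)=(2\pi)^{d-1}\int\hat q_1(t)\,|t|^{2s-d-2+2i}\,(t^2+|\xi|^2)^{-s}\,dt .
$$

Both are classical symbols of order $-2s$ with positive leading term.

**Sine.** Here $K=\frac12(2+x\cdot y)\,\mathbb E\cos(w\cdot(x-y))$. Its principal symbol is a positive multiple of $(2+|x|^2)|\xi|^{-2s}$.

**The space $\mathcal H$.** This space is the range of the map $L\alpha=\mathbb E[\alpha(\vartheta)\cdot\nabla_\vartheta\phi]$ on square-integrable $\alpha$, and $\|L^*\psi\|^2=\langle K\psi,\psi\rangle$. Hence $L$ is bounded into $H^s(\Omega)$. For $\psi$ supported in $\overline\Omega$, Gårding's inequality gives

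$$
\|\psi\|_{H^{-s}(\mathbb R^d)}\lesssim\|L^*\psi\|+\|\psi\|_{H^{-s-1/2}(\mathbb R^d)} .
$$

The last term is compact, so $L^*$ and $L$ have closed range. It remains to show that the range of $L$ is dense.

The range contains $\int\sigma(w\cdot x+b)\alpha(w,b)\,dw\,db$ for every test function $\alpha$ supported in the interior of the support of the initial law. For ReLU powers, take $\alpha=\alpha_0(w)\partial_b^{k+1}[h(-b)]$ with $h\in C_c^\infty(\mathbb R)$, and let $\alpha_0$ concentrate at $w_0$. This produces every smooth ridge function $h(w_0\cdot x)$. For tanh and sine, we obtain $\sigma(w\cdot x+b)$ for small $(w,b)$, and hence its $w$-derivatives at $w=0$. In each case the closed range contains all polynomials, so $\mathcal H=H^s(\Omega)$.

**Finite width.** The map $\vartheta\mapsto\phi(\cdot\,;\vartheta)$ is $C^1$ into $H^m(\Omega)$. For ReLU powers this uses $k\ge m+1$, which follows from (2). Put

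$$
G(\vartheta)=\sup_{|\vartheta'-\vartheta|\le1}\|\nabla_\vartheta\phi(\cdot\,;\vartheta')\|_{H^m}.
$$

For ReLU powers, $G$ grows polynomially. For tanh, $G^2\lesssim(1+c^2)\langle w\rangle^{2m-1}$, because the derivatives of tanh decay exponentially. For sine, $G^2\lesssim(1+c^2)\langle w\rangle^{2m}$. By (2), $\mathbb EG^2<\infty$ in all cases. Consequently, $M^{-1/2}\max_{\ell\le M}G(\vartheta_\ell)\to0$ almost surely.

Let $\mathcal J(\theta)$ be the Jacobian of $\theta\mapsto u_\theta\in H^m$. By the strong law of large numbers, $\mathcal J(\theta_0)\mathcal J(\theta_0)^t\to K$ in operator norm from $(H^m)'$ to $H^m$. Let $G_\epsilon(\vartheta)$ be the $H^m$ oscillation of $\nabla_\vartheta\phi$ on the $\epsilon$-ball around $\vartheta$. Dominated convergence gives $\mathbb EG_\epsilon^2\to0$ as $\epsilon\to0$. If every neuron has moved by at most $\epsilon$, then

$$
\|\mathcal J(\theta)-\mathcal J(\theta_0)\|^2\le M^{-1}\sum_\ell G_\epsilon(\vartheta_\ell)^2\longrightarrow\mathbb EG_\epsilon^2 .
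$$

Each step has the form $\theta_{i+1}=\theta_i-\mathcal J(\theta_i)^t\psi_i$, where $\psi_i\in(H^m)'$ is an affine function of $(u_{\theta_i},\lambda_i)$ with uniformly bounded coefficients. Inductively, $\psi_i$ and $|\theta_{i+1}-\theta_i|$ are bounded, and each neuron moves by $O(M^{-1/2}G(\vartheta_\ell))$. Therefore $u_{\theta_{i+1}}=u_{\theta_i}-K\psi_i+o(1)$ in $H^m$, with the stated uniformity. Induction over the $n$ steps finishes the proof. ∎

## Appendix B. Proof of Theorems

### Proof of Lemma 2.5

Put $\beta'=2\beta-\eta$ and $c=\min(1,\beta'/\eta)$, and define

$$
\mathcal E_i=\tau^{-1}\|e_i\|_{\mathcal H}^2+\eta^{-1}\|\lambda_i\|^2+(1+c)\langle\lambda_i,Te_i\rangle .
$$

If $4\tau\eta\|T\|^2\le1$, then $\mathcal E_i\asymp\|e_i\|_{\mathcal H}^2+\|\lambda_i\|^2$. Write $v_i=T^*\lambda_{i+1}$. Test the first equation of (4) with $e_i+e_{i+1}$ and the second with $\lambda_i+\lambda_{i+1}$. This gives

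$$
\begin{aligned}
\mathcal E_{i+1}-\mathcal E_i
&=-\langle\varphi_i,e_i+e_{i+1}\rangle_{\mathcal H}+c\big(\langle\lambda_{i+1},Te_{i+1}\rangle-\langle\lambda_i,Te_i\rangle\big)\\
&=-2\langle\varphi_i,e_i\rangle_{\mathcal H}+\tau\|\varphi_i\|_{\mathcal H}^2+(1-c)\tau\langle\varphi_i,v_i\rangle_{\mathcal H}-c\tau\|v_i\|_{\mathcal H}^2+c\eta\|Te_i\|^2\\
&\le-4\|Ne_i\|^2-\beta'\|Te_i\|^2-\tfrac{c\tau}2\|v_i\|_{\mathcal H}^2+\tau\big(1+\tfrac1{2c}\big)\|\varphi_i\|_{\mathcal H}^2+2|\langle z_i,e_i\rangle_{\mathcal H}| .
\end{aligned}
$$

Since $N$ and $T$ are bounded from $H^m$ to $L^2$,

$$
\|\varphi_i\|_{\mathcal H}\lesssim\|\varphi_i\|_*\lesssim\|Ne_i\|+\|Te_i\|+\|z_i\|_*,
$$

with constants independent of $\tau$. For small $\tau$, the term in $\|\varphi_i\|^2_{\mathcal H}$ is therefore absorbed, up to $C\|z_i\|_*^2$. Summation proves the lemma. ∎

### Proof of Lemma 3.2

**Step 1: a weak bound on the multiplier.** Let $h_j\in H^{s-m_j-1/2}$, for active $j$, be supported in a fixed compact subset of $U$. By condition 2 of Definition 2.1, the equations $T_jv=h_j$ form a triangular system for the normal derivatives of $v$. The trace theorem and a cutoff give a solution with $\|v\|_{\mathcal H}\lesssim|h|_s$ whose inactive data vanish. By duality,

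$$
\|\chi'\lambda_j\|_{m_j+1/2-s}\lesssim\|T^*\lambda\|_{\mathcal H}\qquad\text{for every }\chi'\in C_c^\infty(U), \tag{13}
$$

where $\lambda_j$ denotes an active component of $\lambda$.

**Step 2: boundary symbols.** Choose coordinates in which $\Omega$ is locally $\{x_d>0\}$. Let $Q$ be a classical pseudodifferential operator of order $\mu<-1$, with symbol $Q(x,\xi)$ compactly supported in $x$ and principal part $Q_0$. For fixed $x_d$, the map $h\mapsto Q(h\otimes\delta_0)(\cdot,x_d)$ has symbol

$$
k(x',x_d,\xi')=\frac1{2\pi}\int e^{ix_d\xi_d}Q(x,\xi)\,d\xi_d .
$$

Integration by parts in $\xi_d$ gives

$$
|x_d^\ell\,\partial_{x'}^\alpha\partial_{\xi'}^\gamma k|\lesssim\langle\xi'\rangle^{\mu+1-|\gamma|-\ell}.
$$

Thus restriction to $x_d=0$ defines a pseudodifferential operator of order $\mu+1$. Restriction to $x_d>0$ defines one of order $\mu+\frac12$ with $L^2(\mathbb R_+)$-valued symbol. In both cases, replacing $Q(x,\xi)$ by $Q_0(x',0,\xi)$ for $|\xi'|\ge1$ changes the symbol by a term of one order less.

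Choose $\zeta\in C_c^\infty(\mathbb R^d)$, supported in the chart and equal to $1$ near $\operatorname{supp}\chi$. Choose $\chi_1\in C_c^\infty(U)$ equal to $1$ near $\operatorname{supp}\zeta\cap\partial\Omega$. Put $\tilde\chi=\zeta|_{\partial\Omega}$ and

$$
V=\tilde\chi\,TKT^t\chi_1,\qquad P=(\zeta NKT^t\chi_1)\big|_{x_d>0}.
$$

Then $V_{ij}$ has order $m_i+m_j+1-2s$, the component $P_j$ has order $p_j$, and $(P^*P)_{ij}$ has order $p_i+p_j$. Here $P^*$ is the $L^2$ adjoint in the chart.

**Step 3: ellipticity.** Fix $x'$ near $\operatorname{supp}\chi$, a covector $\xi'\neq0$, and a nonzero complex vector $(c_j)$. Let $\kappa>0$ be the principal symbol of $K$, viewed as a function of $\xi_d$. The polynomial $b=\sum_j(-i)^{m_j}c_jb_j$ is nonzero, because the $b_j$ have distinct degrees in $\xi_d$. By condition 3, $q=ab$ is also nonzero. Up to positive factors, the principal symbols of $V$ and $P^*P$ have the quadratic forms

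$$
\int\kappa|b|^2\,d\xi_d\qquad\text{and}\qquad\int_0^\infty|k_c(x_d)|^2\,dx_d,\quad\text{where }\ \widehat{k_c}=\kappa q .
$$

The first is positive. Suppose that the second vanishes. Then $\bar q(-i\partial_d)k_c$ is supported in $\{x_d\le0\}$. Its Fourier transform $\kappa|q|^2$ is real, so this distribution equals its own conjugate reflection. It is therefore supported at $0$, and $\kappa|q|^2$ is a polynomial. However, (2) gives

$$
\kappa|q|^2=O(|\xi_d|^{4m-2-2s})\to0\qquad\text{as }|\xi_d|\to\infty.
$$

This forces $q=0$, a contradiction. Both principal symbols are therefore positive definite near $\operatorname{supp}\chi$.

**Step 4: the maps $X$ and $Z$.** Let $\Lambda=(1-\Delta_{x'})^{1/2}$. Multiplying $V$ and $P^*P$ on both sides by diagonal powers of $\Lambda$ gives matrices of order zero that are elliptic near $\operatorname{supp}\chi$. Hence there are parametrices $V^-$ and $G^-$ such that $\chi V^-V-\chi$ and $\chi G^-P^*P-\chi$ are smoothing. Their entries have orders $2s-1-m_i-m_j$ and $-p_i-p_j$, respectively. Define

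$$
Xv=\chi V^-(\tilde\chi Tv),\qquad Zv=\chi G^-P^*(\zeta Nv).
$$

For $X$, estimate (7) follows from the trace theorem. For $Z$, it follows because $P_i^*$ maps $L^2(\mathbb R_+;H^t)$ to $H^{t-p_i}$.

To prove (8), write $T^t\lambda=T^t(\chi_1\lambda)+\psi$. The distribution $\psi$ is supported at a positive distance from $\operatorname{supp}\zeta$. By (13) and the trace theorem, $\|\psi\|_{H^{-s}(\mathbb R^d)}\lesssim\|T^*\lambda\|_{\mathcal H}$. Since $K$ is smooth off the diagonal, $\|\Xi K\psi\|\lesssim\|T^*\lambda\|_{\mathcal H}$. The difference $\Xi KT^t(\chi_1\lambda)-\chi\lambda$ is a smoothing operator applied to $\chi_2\lambda$, where $\chi_2\in C_c^\infty(U)$ equals $1$ on $\operatorname{supp}\chi_1$. It obeys the same bound by (13).

To prove (9), write

$$
Xv=V^-(\chi Tv)+[\chi,V^-](\tilde\chi Tv).
$$

The entries of $\Lambda^{2\rho-2s}V^-$ have orders $(\rho-m_i-\frac12)+(\rho-m_j-\frac12)$, and its principal symbol is positive definite near $\operatorname{supp}\chi$. By Gårding's inequality, the first term contributes at least $c|\chi Tv|_\rho^2-C|\chi Tv|_{\rho-1/2}^2$. The commutator is one order lower and contributes $O(|\tilde\chi Tv|_{\rho-1/2}^2)$. Since $\chi=\chi\tilde\chi$, estimate (9) follows. ∎

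### Proof of Theorem 3.4

Suppose that $\|e_i\|_{\mathcal H}\le\epsilon\le1$ for $i<n$. By (2), $\mathcal H\subset C^m(\overline\Omega)$. Taylor's formula gives

$$
\mathcal N(u_i)-f=Ne_i+q_i,\qquad\mathcal N'(u_i)=N+Q_i,
$$

with $\|q_i\|\lesssim\epsilon\|e_i\|_{H^p}$ and $\|Q_iv\|\lesssim\epsilon\|v\|_{H^p}$. The errors satisfy (4) with

$$
\langle z_i,v\rangle_{\mathcal H}=2\langle q_i,Nv\rangle+2\langle Ne_i+q_i,Q_iv\rangle .
$$

By (11), $\|z_i\|_*^2+|\langle z_i,e_i\rangle_{\mathcal H}|\lesssim\epsilon\,\mathcal D(e_i)^2$. Lemma 2.5 and Theorem 3.1 now give

$$
\|e_n\|_{\mathcal H}^2+\|\lambda_n\|^2+\sum_{i<n}\mathcal D(e_i)^2\le C\|e_0\|_{\mathcal H}^2+C\epsilon\sum_{i<n}\mathcal D(e_i)^2 ,
$$

where $C\ge1$ is independent of $n$ and $\epsilon$. Take $\epsilon=1/(2C)$ and assume $C\|e_0\|^2_{\mathcal H}\le\epsilon^2$. The last term is absorbed, and $\|e_n\|_{\mathcal H}\le\epsilon$. The theorem follows by induction on $n$. ∎

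### Proof of the upper bounds in Theorem 4.1

Put $\gamma=2s-4$ and $\alpha=\gamma/(s-\frac12)$. Since $s\ge\frac72$, we have $\alpha\ge1$. Assume $\|e_0\|_{H^s}\le1$.

**Step 1: the boundary error.** Let $S$ be the one-step map of (4) with $z_n=0$, acting on the complexification of $\mathcal H\times L^2(\partial\Omega)$. For $x=(e,\lambda)$, set

$$
\|x\|_w^2=\|e\|_{H^2}^2+\|\lambda\|^2_{2-s}.
$$

By Lemma 2.5, $S$ is power-bounded. Theorem 3.1 with $\chi=1$, together with the elliptic estimate $\|e\|_{H^2}\lesssim\|Ne\|+\|Te\|_{3/2}$, gives

$$
\sum_{n\ge0}\|S^nx\|_w^2\lesssim\|x\|^2. \tag{14}
$$

Suppose that $|\omega|=1$, $\|x\|=1$ and $\|(\omega-S)x\|\le\epsilon$, where $0<\epsilon\le1$. Put $\omega'=(1+\epsilon)\omega$ and $y=(\omega'-S)x$. Then $\|y\|\le2\epsilon$ and $x=\sum_n(\omega')^{-n-1}S^ny$. The Cauchy–Schwarz inequality and (14) give $\|x\|_w^2\lesssim\epsilon$.

The number $t=\frac12(s-\frac12)$ lies in $[\frac32,s-2]$. Interpolate $\lambda$ between $H^{2-s}$ and $L^2$, and $Te$ between $H^{3/2}$ and $H^{s-1/2}$. This yields

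$$
|\langle\lambda,Te\rangle|\lesssim\|\lambda\|_{-t}\|Te\|_t\lesssim\|x\|_w^{2t/(s-2)}\lesssim\epsilon^{1/\alpha}.
$$

Consequently,

$$
|\omega-1|\le\epsilon+|\langle(S-I)x,x\rangle|\lesssim\epsilon+\|Ne\|^2+\|Te\|^2+|\langle\lambda,Te\rangle|\lesssim\epsilon^{1/\alpha}.
$$

Thus $\|(\omega-S)x\|\gtrsim|\omega-1|^\alpha\|x\|$ for all $x$. A spectral point on the unit circle lies on the boundary of the spectrum, so it is an approximate eigenvalue and must equal $1$. Theorem 2.6 therefore applies. The second component of $S^n(S-I)(e_0,0)$ is $\eta Te_n$, so

$$
\|Te_n\|\lesssim n^{-(s-1/2)/\gamma}. \tag{15}
$$

**Step 2: extension of the boundary error.** By Steps 2 and 3 of the proof of Lemma 3.2, $TKT^t$ is an elliptic operator of order $1-2s$ on the closed manifold $\partial\Omega$. It is symmetric, and it is injective by (13). Hence it is invertible on the Sobolev scale. Put

$$
E=KT^t(TKT^t)^{-1},\qquad\text{so that}\qquad e=\Pi e+ETe .
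$$

For $t<0$, the map $T^t$ is bounded from $H^t(\partial\Omega)$ to $H^{t-1/2}(\mathbb R^d)$. It follows that

$$
\|Eh\|_{H^{t+1/2}}\lesssim\|h\|_t\qquad(-\tfrac12\le t\le s-\tfrac12).
$$

Interpolating (15) with $\|Te_n\|_{s-1/2}\lesssim1$ gives

$$
\|ETe_n\|_{H^r}\lesssim n^{-(s-r)/\gamma}. \tag{16}
$$

By Step 2 of the proof of Lemma 3.2, the map $h\mapsto(\nabla Eh)|_{\partial\Omega}$ has order one. Green's formula therefore gives $|\langle NEh,v\rangle|\lesssim\|h\|_{-1/2}\|v\|_{H^2}$. We also have $\|NEh\|\lesssim\|h\|_{3/2}$. By interpolation,

$$
\|NEh\|_{(H^{3/2}(\Omega))'}\lesssim\|h\|. \tag{17}
$$

**Step 3: the interior error.** Put $y_n=N\Pi e_n$ and $W=2\tau N\Pi N^*$. Then $0\le W\le I$ on $L^2(\Omega)$. Since $\Pi T^*=0$,

$$
y_{n+1}=(I-W)y_n-WNETe_n .
$$

The map $N:\ker T\to H^{s-2}(\Omega)$ is an isomorphism, so $\|W^{1/2}y\|\asymp\|y\|_{(H^{s-2})'}$. Interpolation gives

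$$
\|W^{t/\gamma}y\|\asymp\|y\|_{(H^t)'}\qquad(0\le t\le s-2). \tag{18}
$$

For $v\in H^2\cap H_0^1$ and $0\le r\le2$, we have $\|v\|_{H^r}\lesssim\|Nv\|_{(H^{2-r})'}$. The case $r=2$ is elliptic regularity, the case $r=0$ follows by duality, and the others follow by interpolation. It therefore suffices to estimate $\|W^{\varrho}y_n\|$, where

$$
\varrho=\frac{2-r}{\gamma}<\varrho_0:=\frac{3}{2\gamma}.
$$

Let $n\ge8$; smaller $n$ are covered by Lemma 2.5. Since $\|y_i\|\lesssim\|e_i\|_{H^2}$, estimate (14) provides an integer $n_0\in[n/4,n/2]$ with $\|y_{n_0}\|\lesssim n^{-1/2}$. By (15), (17) and (18),

$$
\|W^{\varrho_0}NETe_i\|\lesssim n^{-(s-1/2)/\gamma}\qquad(i\ge n_0).
$$

The spectral theorem gives $\|W^t(I-W)^\ell\|\lesssim(1+\ell)^{-t}$ for $t\ge0$. Solving the recursion from time $n_0$, we obtain

$$
\|W^\varrho y_n\|\lesssim n^{-\varrho-1/2}+n^{-(s-1/2)/\gamma}\sum_{\ell<n}(1+\ell)^{-1+\varrho_0-\varrho}\lesssim n^{-(s-r)/\gamma}.
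$$

Together with (16), this proves the upper bound for AL-PINNs.

For (12), we have $y_n=(I-W)^nN\Pi e_0$. Hence

$$
\|W^\varrho y_n\|\lesssim\|W^{\varrho+1/2}(I-W)^n\|\lesssim n^{-(s-r)/\gamma}.\qquad ∎
$$

### Proof of Theorem 4.2 and of the lower bounds in Theorem 4.1

We first bound how far the iterates can move, using a comparison argument familiar from online least squares [25]. A stable step has the form $u_{i+1}=u_i-A_i^*A_i(u_i-u^*)$ with $\|A_i\|^2\le2-\delta$. Here $A_iv=(Nv,Tv)$, measured in the weighted $L^2$ norms. With $r_i=A_i(u_i-u^*)$,

$$
\|u_{i+1}\|_{\mathcal H}^2\le\|u_i\|_{\mathcal H}^2-\delta\|r_i\|^2-2\langle r_i,A_iu^*\rangle\le\|u_i\|_{\mathcal H}^2+\delta^{-1}\|A_iu^*\|^2. \tag{19}
$$

Applying $A_i$ to the constant function $1$ shows that the Dirichlet weights have uniformly bounded mass. Therefore, if $f=0$ and only Dirichlet data are nonzero,

$$
\max_{i\le n}\|u_i\|_{H^s}\lesssim\sqrt n\,\|g\|_{L^\infty}. \tag{20}
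$$

In a boundary chart, put $h_k=\chi(x')\cos(kx_1)$, where $\chi\ge0$ is a fixed nonzero cutoff. For large $k$, we have $\|h_k\|\asymp1$ and $\|h_k\|_t\lesssim k^t$ for every real $t$. Take $k=(C_0n)^{1/(2s-1)}$, with $C_0$ a large constant. The targets below have bounded $H^s$ norms, and we normalize them by a fixed factor at the end.

**Elliptic equations.** Let $Nu^*=0$ and $Tu^*=k^{1/2-s}h_k$. Then $\|u^*\|_{H^s}\lesssim1$, while (20) gives $\|u_i\|_{H^s}\lesssim C_0^{-1/2}$ for $i\le n$. For large $C_0$, the trace theorem yields

$$
\langle T(u^*-u_i),h_k\rangle\ge(c-CC_0^{-1/2})k^{1/2-s}\gtrsim k^{1/2-s}.
$$

For $r>\frac12$, the left side is at most $Ck^{1/2-r}\|e_i\|_{H^r}$. Hence $\|e_i\|_{H^r}\gtrsim k^{r-s}$. For $0\le r\le\frac12$, the same bound follows from the case $r=1$, because $\|e_i\|_{H^s}\lesssim1$ implies

$$
\|e_i\|_{H^1}\lesssim\|e_i\|_{H^r}^{(s-1)/(s-r)}.
$$

This proves (a).

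**Heat and wave equations.** Take, respectively,

$$
u^*=k^{-s}\operatorname{Re}e^{ikt-\sqrt{ik}\,x},\qquad u^*=k^{-s}\chi(t-x)\cos k(t-x),
$$

with $\operatorname{Re}\sqrt{ik}>0$. In both cases $f=0$, $\|u^*\|_{H^s}\lesssim1$ and $\|g\|_{L^\infty}\lesssim k^{-s}$. The wave has zero Cauchy data. On the side $x=0$, with $h_k=\chi(t)\cos kt$, estimate (20) gives

$$
\langle\chi u^*,h_k\rangle\gtrsim k^{-s},\qquad|\langle\chi u_i,h_k\rangle|\lesssim\sqrt n\,k^{-s}k^{1/2-s}=C_0^{-1/2}k^{-s}.
$$

Thus $\|\chi e_i|_{x=0}\|_{3/2}\gtrsim k^{3/2-s}$ for all $i\le n$. The sum in (b) is at least $cnk^{3-2s}\asymp n^{2/(2s-1)}$.

**Lower bounds in Theorem 4.1.** Fix a nonzero $\psi\in C_c^\infty(\Omega)$, and take

$$
v_k=\psi\cos(kx_1),\qquad u^*=k^{-s}v_k,\qquad k=(C_0n)^{1/(2s-4)}.
$$

Then $g=0$, $\|u^*\|_{H^s}\lesssim1$ and $\|f\|\lesssim k^{2-s}$. The AL-PINN iterates $u_i$ themselves solve (4), with zero initial values and $z_i=-2N^*f$. By Lemma 2.5,

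$$
\|u_n\|_{\mathcal H}^2+\sum_{i<n}\|Nu_i\|^2\lesssim n\|f\|^2+\|f\|\sum_{i<n}\|Nu_i\|.
$$

Hence $\|u_n\|_{H^s}\lesssim\sqrt n\,\|f\|\lesssim C_0^{-1/2}$. For (12), the same bound follows from (19) on $\ker T$, with $A_i=\sqrt{2\tau}\,N$.

Finally, $|\langle v,v_k\rangle|\lesssim k^{-t}\|v\|_{H^t}$ for every $t\ge0$. For large $C_0$, it follows that

$$
k^{-s}\lesssim\langle u^*-u_n,v_k\rangle\lesssim k^{-r}\|u_n-u^*\|_{H^r}.
$$

This is the required lower bound. ∎
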